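# Identifiability under Misspecified Structure When the Partition Is Unknown

Claude

*Autonomous unpublished manuscript*

## Abstract

Three conditionally independent blocks of observations identify a latent variable. Recent work allows the independence to be approximate, with the error measured in operator norm, and asks only that a suitable partition into blocks exist. We study how many different latent variables one distribution on $K$ coordinates can have when both relaxations are made at once. For binary latent variables, the answer changes abruptly at the Hilbert–Schmidt norm. If the error is below a constant in that norm, or merely in conditional total correlation, there are at most $\binom K3$ essentially different latent variables. The constant depends on neither $K$ nor the alphabets, and dependence inside the blocks is unrestricted. In every Schatten norm of index above two, including the operator norm, there can be $2^{\Omega(K)}$ pairwise independent latent variables. Each is exactly decodable from each of its blocks and has error $2^{-\Omega(K)}$.

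## 1 Introduction

Many identifiability results start by splitting the observation into three blocks that are independent given the latent variable (Kruskal, 1977; Hu & Schennach, 2008; Allman et al., 2009; Zheng et al., 2025). For a fixed partition and finitely many latent states, the decomposition is also stable under perturbation (Bhaskara et al., 2014).

Li et al. (2026) consider *misspecified structure*, in which the factorization fails by a perturbation of small operator norm. They also stress that their learner is never told the partition. Their analysis, however, compares representations built on one common partition, while an unsupervised learner may settle on any of exponentially many. This suggests a question: **how many different latent variables fit one distribution approximately, if each may use its own partition?**

The closest earlier work concerns exact models. Marbac et al. (2014) learn conditionally independent groups from data, and Bowers & Culpepper (2022) prove generic identifiability of latent class models with unknown groups. Pearl & Tarsi (1986) recover many binary latent variables when the data are assumed to come from a tree. In quantum theory, Riedel (2017) gives conditions under which observables recorded on different families of regions are compatible, and leaves stability under small errors open. We know of no earlier bound on the number of latent variables that tolerates a fixed amount of misspecification in arbitrarily high dimension.

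We show that the answer depends on how misspecification is measured. Theorem 1 gives a polynomial list under a constant information budget. Its proof finds one coordinate in each block at which the error is small *relative to that coordinate's own signal*, even if this signal is far below the total error. Theorem 2 gives an exponential list under exponentially small operator-norm error. Corollary 1 locates the transition at Schatten index two. As a consequence, singling out the true latent variable takes $O(\log K)$ labelled examples in the first regime and can take $\Omega(K)$ in the second.

## 2 Problem Setting

Let $x=(x_1,\dots,x_K)$ have law $P$, with $K\ge3$. The coordinates take values in finite alphabets of any size. Appendix B.4 extends the counting bound to real-valued coordinates.

**Definition 1 (Candidate).** A candidate is a variable $z\in\{0,1\}$, jointly distributed with $x$, together with a partition of the coordinates into blocks $a,b,c$. We write $P_k=P(x\in\cdot\,,\,z=k)$.

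**Definition 2 (Distance).** The distance between two candidates is
$$\operatorname{dist}(z,z')=\min_{\pi}\sum_{k}\|P_k-P'_{\pi(k)}\|_1,$$
where $\pi$ ranges over the two labellings. Their partitions may differ.

**Definition 3 (Size of the misspecification).** For a block $\alpha$ with complement $\bar\alpha$, define
$$D_{\alpha,k}f=\mathbb E[f(x_{\bar\alpha})\mid x_\alpha,z=k]-\mathbb E[f(x_{\bar\alpha})\mid z=k],$$
as an operator between the $L^2$ spaces of the conditional laws given $z=k$. For $1\le q\le\infty$, set
$$\mathrm{Mis}_q=\max_{\alpha,k}\|D_{\alpha,k}\|_{q},\qquad 
\mathrm{TC}=\mathbb E_z\,\mathrm{KL}\big(p(x|z)\,\big\|\,p(x_a|z)p(x_b|z)p(x_c|z)\big).$$
Here $\|D\|_q$ is the Schatten norm, the $\ell^q$ norm of the singular values. The case $q=\infty$ is the operator norm.

Each quantity vanishes exactly under conditional independence. The number $\|D_{\alpha,k}\|_2^2$ is a $\chi^2$ divergence and so dominates the corresponding mutual information. Since $\mathrm{TC}\le I(x_a;x_{\bar a}|z)+I(x_b;x_{\bar b}|z)$,
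$$\mathrm{TC}\le 2\,\mathrm{Mis}_q^2\qquad(q\le2).\tag{1}$$

**Remark on the unknown partition.** Uniqueness fails even without misspecification. Let $x$ be a stationary binary Markov chain that flips with probability $1/4$. For each $1<t<K$, the variable $z=x_t$ makes the past, the present and the future independent. These $K-2$ candidates are at pairwise distance at least $1/2$. The appropriate goal is therefore a short list.

## 3 Identifiability Results

We use a quantitative form of the usual injectivity condition.

**Assumption 1.** For a fixed $\gamma\in(0,1/2]$, both states have probability at least $\gamma$, and for every block $\alpha$,
$$\tfrac12\|p(x_\alpha|z=0)-p(x_\alpha|z=1)\|_1\ge\gamma .$$

> **Assumption intuition.** Only whole blocks must be informative. A block may encode $z$ in a parity, in many weak coordinates, or at a random position.

### 3.1 A Polynomial List under Small Total Correlation

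We first compare two candidates. Call the blocks of $z$ *rows*, those of $z'$ *columns*, and their nine intersections *cells*. A cell $N$ is *$\theta$-negligible* if
$$\|p(x,z)-p(x_N)\,p(x_{\bar N},z)\|_1\le\theta,$$
and the same holds for $z'$.

**Proposition 1.** For all $\gamma,\varepsilon,\theta>0$ there is $\delta>0$ with the following property. Suppose two candidates satisfy Assumption 1 and $\mathrm{TC}\le\delta$, and are more than $\varepsilon$ apart. Then there are a row and a column such that each of the four cells outside them is $\theta$-negligible.

This does not yet bound the number of candidates, because exponentially many sets can have small pairwise overlaps. The next theorem supplies the bound.

**Theorem 1.** For all $\gamma,\varepsilon>0$ there is $\delta_0>0$, independent of $K$ and of the alphabets, such that the following holds for every $P$. Each candidate satisfying Assumption 1 and $\mathrm{TC}\le\delta_0$ can be assigned three *anchor* coordinates, one per block, so that candidates with the same set of anchors are within distance $\varepsilon$. Hence any family of such candidates at pairwise distance more than $\varepsilon$ has at most $\binom K3$ members.

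> **Insight.** The anchors' joint marginal may say nothing about $z$. Their role is to index the latent variable once $P$ is given.

**Proof sketch.** Reveal a block one coordinate at a time. The chain rule distributes both the information about $z$ and the misspecification over these steps. The anchor is a step at which the second is small relative to the first.

If two distant candidates share three anchors, one anchor lies outside the row and column of Proposition 1. Its conditional law is then governed by $z$ and also by $z'$, with small relative error. Tests on the remaining cells show that this is impossible. The full proof is in Appendices B.2–B.4.

### 3.2 An Exponential List under Small Operator Norm

**Theorem 2.** Let $2<q\le\infty$ and $\beta=\frac12-\frac1q$. For all large $K$ there is a law on $\{0,1\}^K$ with at least $2^{\beta K/600}$ candidates such that:

1. the latent variables are pairwise independent fair bits, and hence at pairwise distance $1$;
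2. each latent variable is a function of each of its three blocks, and any two of these blocks are exactly independent given it;
3. each candidate has $\mathrm{Mis}_q\le2^{-\beta K/300}$.

> **Insight.** The perturbation is also small in the sense of Li et al. (2026). Their condition number $\kappa$ equals one here, and their difference operator $\mathbf d(x_b)$ has norm at most $2^{-\beta K/300}$ times the spectral gap, for every $x_b$. Inverses of the rank-two operators involved are read as pseudo-inverses.

**Proof sketch.** Consider a selector bit that picks one of two data bits. A block holding all three reads the output. If the selector and the data are in different blocks, the resulting interaction has two singular values equal to $2^{-1/2}$. Tensor powers of this interaction keep Hilbert–Schmidt norm one, but decay in every Schatten norm with $q>2$. A linear code lets each partition leave one parity of a hidden vector readable while cutting every other parity many times. See Appendix B.5.

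### 3.3 The Threshold

Let $\mathrm{List}_q(K,\delta)$ be the supremum, over all $P$, of the size of a family of candidates that satisfy Assumption 1 and $\mathrm{Mis}_q\le\delta$ and are pairwise more than $\varepsilon$ apart. Inequality (1), the Markov chain and the two theorems give the following.

**Corollary 1.** Fix $\gamma\le1/2$ and $\varepsilon<1/2$.

- If $q\le2$ and $\delta\le\sqrt{\delta_0/2}$, then $K-2\le\mathrm{List}_q(K,\delta)\le\binom K3$.
- If $q>2$, $K$ is large and $\delta\ge2^{-\beta K/300}$, then $\mathrm{List}_q(K,\delta)\ge2^{\beta K/600}$.

## 4 Approach

Theorem 1 applies to likelihood-based fitting. Let $Q$ be an exactly factorized two-state model, on any partition, that satisfies Assumption 1 with $2\gamma$ and has $\mathrm{KL}(P\|Q_x)\le\delta$. Draw $x$ from $P$ and $z$ from $Q(z|x)$. This joint law has divergence at most $\delta$ from $Q$. It therefore has $\mathrm{TC}\le\delta$, and it satisfies Assumption 1 when $\delta$ is small. So all sufficiently good fits lie near one list of $\binom K3$ candidates. A few labels then select from the list.

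**Corollary 2.** Suppose $P$ is known, and independent pairs $(x,z)$ are drawn from an unknown candidate.

1. Under the hypotheses of Theorem 1, $O(\varepsilon^{-2}\log K)$ pairs give an estimate at expected distance at most $4\varepsilon$.
2. For the law of Theorem 2, achieving distance below $1/2$ with probability $1/2$, for every candidate, requires at least $\beta K/600-1$ pairs.

The proof is in Appendix B.6.

## References

- D. Aldous. Representations for partially exchangeable arrays of random variables. *J. Multivariate Anal.*, 1981.
- E. Allman, C. Matias, J. Rhodes. Identifiability of parameters in latent structure models with many observed variables. *Ann. Statist.*, 2009.
- T. Austin. On exchangeable random variables and the statistics of large graphs and hypergraphs. *Probab. Surveys*, 2008.
- A. Bhaskara, M. Charikar, A. Vijayaraghavan. Uniqueness of tensor decompositions with applications to polynomial identifiability. *COLT*, 2014.
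- J. Bowers, S. Culpepper. Domain latent class models. arXiv:2205.08677, 2022.
- B. Chor, O. Goldreich. Unbiased bits from sources of weak randomness and probabilistic communication complexity. *SIAM J. Comput.*, 1988.
- L. Devroye, G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.
- Y. Hu, S. Schennach. Instrumental variable treatment of nonclassical measurement error models. *Econometrica*, 2008.
- J. Kruskal. Three-way arrays: rank and uniqueness of trilinear decompositions. *Linear Algebra Appl.*, 1977.
- Y. Li, Y. Zheng, Z. Chen, K. Zhang, H. Huang. Towards identifiable representations under misspecified structure. arXiv:2609.33273, 2026.
- M. Marbac, C. Biernacki, V. Vandewalle. Model-based clustering for conditionally correlated categorical data. arXiv:1401.5684, 2014.
- J. Massey. Minimal codewords and secret sharing. *Swedish–Russian Workshop on Information Theory*, 1993.
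- J. Pearl, M. Tarsi. Structuring causal trees. *J. Complexity*, 1986.
- R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 1998.
- C. J. Riedel. Classical branch structure from spatial redundancy in a many-body wavefunction. *Phys. Rev. Lett.*, 2017.
- Y. Zheng, Y. Liu, J. Yao, Y. Hu, K. Zhang. Nonparametric factor analysis and beyond. *AISTATS*, 2025.

## A Notation

| Symbol | Meaning |
|---|---|
| $x_{\alpha\alpha'}$ | coordinates in row $\alpha$ and column $\alpha'$ |
| $\mathsf h$ | binary entropy, in nats |
| $H(\mu,\nu)$ | Hellinger distance $\lVert\sqrt\mu-\sqrt\nu\rVert_2$ |
| $\mu\xi$ | mean of $\xi$ under $\mu$ |
| $\omega$ | the constant $\gamma^4/4$ |
| $O(\cdot)$ | implied constant depends only on $\gamma$ |
| $\approx$ | equality up to $O(\theta)$ in $\ell^1$ |

## B Proof of Theorems

### B.1 Previous Results

We use the two-term case of Kruskal's theorem. If $T=A_0\otimes B_0\otimes C_0+A_1\otimes B_1\otimes C_1$ and each of the three pairs of vectors is linearly independent, then every expression of $T$ as a sum of two product tensors has these same two terms.

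Pinsker's inequality gives the *approximate factorization*
$$\sum_k\Big\|P_k-P(z=k)\prod_\alpha p(x_\alpha|z=k)\Big\|_1\le\sqrt{2\,\mathrm{TC}}.\tag{2}$$
Also $I(x_\alpha;x_{\bar\alpha}|z)\le\mathrm{TC}$ and $H^2\le\mathrm{KL}$. For $|\xi|\le1$ and $H=H(\mu,\nu)$, the Minkowski and Cauchy–Schwarz inequalities give
$$\sqrt{\nu\xi^2}\le\sqrt{\mu\xi^2}+H,\qquad |\mu\xi-\nu\xi|\le2H\sqrt{\mu\xi^2}+H^2.\tag{3}$$

### B.2 Proof of Proposition 1

We begin with the exact case, which is close to the familiar compatibility of nodes in a latent tree. We then transfer it by sampling random arrays, as in Aldous (1981) and Austin (2008).

**Lemma 1.** Let $T=T_0+T_1=T_0'+T_1'$ be real arrays indexed by nine finite sets, one per cell. Suppose $T_k=A_kB_kC_k$ factorizes over rows, with each pair of factors linearly independent, and suppose the same for $T'_l$ over columns. Then one of the following holds:

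- $\{T_0,T_1\}=\{T_0',T_1'\}$;
- every cell outside some row and some column is *free*, meaning that the four arrays depend on it only through one common factor, a function of that cell alone.

**Proof.** Regard the arrays as multilinear forms, with one vector variable per cell. The irreducible factors of such a form involve disjoint sets of cells.

Write $T_k=G\tilde T_k$ with $\tilde T_0,\tilde T_1$ coprime, and let $S$ be the set of cells in $\tilde T_k$. These are exactly the cells on which $T_1/T_0$ depends, so $S$ meets every row. For cells $i,j\in S$ in different rows,
$$\nabla_i\nabla_j\log T=\frac{T_0T_1}{T^2}\,\Big(\nabla_i\log\frac{T_1}{T_0}\Big)\Big(\nabla_j\log\frac{T_1}{T_0}\Big)^{\!\top}\ne0 .$$
Thus $i$ and $j$ lie in the same irreducible factor of $T$. It follows that $\tilde T_0+\tilde T_1$ is irreducible, with cell set $S$. Every other irreducible factor of $T$ divides $G$, hence $A_0B_0C_0$, and so lies within one row.

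Define $S'$ from the columns in the same way. The sets $S,S'$ are equal or disjoint. An irreducible factor outside both lies in one row and one column and divides all four arrays. So every cell outside $S\cup S'$ is free.

If $S$ and $S'$ are disjoint, then $S'$ lies in a row and $S$ in a column, and we are done.

Now let $S=S'$. Suppose it contains three cells in distinct rows and distinct columns. Substitute generic values for the other six cells. The pairs of row factors remain independent, so Kruskal's theorem shows that $T_0$ becomes equal to $T_0'$ or to $T_1'$. Hence $(T_0-T_0')(T_0-T_1')=0$ as a polynomial, and the decompositions agree.

Otherwise, König's theorem covers $S$ by two lines. Since $S$ meets all rows and all columns, these lines are a row and a column. ∎

**Proof of Proposition 1.** Take a sequence of counterexamples with $\delta\to0$. For each choice of a row and a column, some cell outside them is not $\theta$-negligible. Pass to a subsequence on which these cells, and the component $P_k$ or $P'_l$ responsible for each, are fixed.

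*Step 1: bounded densities.* Let $\mu$ be the product of the nine cell marginals of $P$, and $\mu_\alpha$ its marginal on row $\alpha$. By (2) for $z'$, the law $p(x_\alpha)$ is within $o(1)$ of
$$\sum_lP(z'=l)\prod_{\alpha'}p(x_{\alpha\alpha'}|z'=l)\le\gamma^{-3}\mu_\alpha .$$
Since $p(x_\alpha|z=k)\le p(x_\alpha)/\gamma$, truncating its $\mu_\alpha$-density at $\gamma^{-4}$ costs $o(1)$. Call the truncated density $f_{\alpha,k}$, and put $F_k=P(z=k)f_{a,k}f_{b,k}f_{c,k}$. Define $F'_l$ from the columns likewise. Then
$$\|F_k\mu-P_k\|_1\to0,\qquad\|F'_l\mu-P'_l\|_1\to0 .$$

*Step 2: a limiting array.* In each cell, draw an infinite independent sample from its marginal. Record the state probabilities and the values of the twelve truncated densities at all combinations of sample points. This is a random element of a compact metrizable space, so a subsequence converges in law.

Let $\Phi\ge0$ be a continuous function of finitely many entries. Its copies on disjoint sample indices are independent and identically distributed, and this persists in the limit. So if $\liminf\mathbb E\Phi>0$, almost surely some copy is positive in the limit. If $\mathbb E\Phi\to0$, almost surely all copies vanish.

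*Step 3: the contradiction.* Apply this to four expressions, with $F=F_0+F_1$.

- The mean of $|F_0+F_1-F'_0-F'_1|$ tends to zero.
- The mean of $|f_{\alpha,0}(y)f_{\alpha,1}(\tilde y)-f_{\alpha,1}(y)f_{\alpha,0}(\tilde y)|$ is at least $2\gamma-o(1)$, by integrating out $\tilde y$. The same holds for columns.
- The mean of $|F_0-F'_l|$ is at least $\varepsilon/2-o(1)$ for both $l$.
- Let $N$ be one of the fixed cells, with responsible component $P_k$, say. Write points as $(u,y)$, with $u$ the value on $N$. The mean of $|F_k(u,y)F(\tilde u,\tilde y)-F_k(\tilde u,y)F(u,\tilde y)|$ is at least $\theta/2-o(1)$, by integrating out $(\tilde u,\tilde y)$.

Almost surely, a large finite part of the limiting array therefore satisfies the hypotheses of Lemma 1, has two different decompositions, and has no free cell among the fixed ones. This contradicts the lemma. ∎

### B.3 Anchors

Choosing a typical coordinate by the chain rule is a familiar device, for instance in parallel repetition (Raz, 1998). Here we need a version with relative errors. Fix parameters with
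$$0<\theta\le\eta\le\omega,\qquad\sqrt{2\delta}\le\eta^2\theta,\tag{4}$$
and a candidate satisfying Assumption 1 and $\mathrm{TC}\le\delta$. We describe the anchor of block $a$. The other blocks are treated identically.

Let $R=x_{\bar a}$, and reveal the coordinates of $a$ in increasing order. A revealed prefix $A$ is *regular* if, for both $k$,
$$P(z=k|A)\ge\eta,\qquad\|p(R|A,z=k)-p(R|z=k)\|_1\le\theta.\tag{5}$$

For $i\in a$, write $X=x_i$ and let $A$ be the prefix before $i$. Step $i$ is *live* if $A$ and all its initial segments are regular. It is *central* if it is live and $P(z=1|A)\in[\omega,1-\omega]$. Both events are determined by $A$. Define
$$\nu_k=\begin{cases}p(X|A,z=k)&\text{if the step is live},\\ p(X|A)&\text{otherwise},\end{cases}$$
$$\xi_i=\big(P(z=1|A,X)-P(z=1|A)\big)\mathbf 1_{\rm central},$$
with $\xi_i=0$ at impossible values. Finally set
$$\sigma_i=\mathbb E\xi_i^2,\qquad e_i=\mathbb E\,\mathrm{KL}\big(p(X|A,R,z)\,\|\,\nu_z\big),\qquad u_i=\mathbb E H(\nu_0,\n_1)^2,$$
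where $\n_1$ stands for $\nu_1$.

**Lemma 2.** Some $i\in a$ has $\sigma_i>0$, $e_i=O(\mathsf h(\eta))\,\sigma_i$ and $u_i=O(1/\eta)\,\sigma_i$.

We choose such an $i$ as the anchor. The choice depends only on the candidate and the parameters.

**Proof.** Let $A_j$ consist of the first $j$ coordinates of the block. Let $\tau$ be the first $j$ at which $A_j$ is not regular, with $\tau=\infty$ if there is none. Let $\mathcal B$ be the event that $\tau<\infty$ and both posterior probabilities at time $\tau$ are at least $\eta$.

The process $\|p(R|A_j,z)-p(R|z)\|_1$ is a submartingale for the filtration generated by $(A_j,z)$. Its final mean is at most $\sqrt{2\delta}$. Given $A_\tau$ on $\mathcal B$, it exceeds $\theta$ with probability at least $\eta$. Doob's inequality gives $\eta P(\mathcal B)\le\sqrt{2\delta}/\theta$, so $P(\mathcal B)\le\eta$.

By the chain rule, $\sum_ie_i$ is $I(x_a;R|z)$ plus the information about $z$ gained after $\tau$. The latter is at most the entropy remaining at $\tau$. Hence
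$$\sum_ie_i\le\delta+\mathsf h(\eta)+\eta\le3\mathsf h(\eta).$$

At a live step, the information gained given $A$ is at least
$$\eta\sum_kH(\nu_k,p(X|A))^2\ge\tfrac\eta2H(\nu_0,\nu_1)^2.$$
Hence $\sum_iu_i\le2/\eta$.

Assumption 1 gives $\mathbb E|P(z=1|x_a)-P(z=1)|\ge\gamma^2$. So the squared increments of the posterior martingale have total mean at least $\gamma^4=4\omega$. Stop at the first prefix that is irregular or has posterior outside $[\omega,1-\omega]$. The later increments contribute at most the remaining conditional variance, which has mean at most $\omega+P(\mathcal B)\le2\omega$. Hence $\sum_i\sigma_i\ge2\omega$.

By averaging, some $i$ has $\sigma_i>0$ and $e_i/(3\mathsf h(\eta))+\eta u_i/2\le\sigma_i/\omega$. ∎

The next lemma says that a test isolating state $k$ sees the anchor as a draw from $\nu_k$.

**Lemma 3.** Let $i$ be the anchor, let $U$ be a subvector of $R$, and put $V=(A,U)$. Let $\xi=\xi(V,X)$ satisfy $|\xi|\le1$, and let $S\ge\max(\sigma_i,\mathbb E\xi^2)$. Let $G=G(R)$ satisfy $|G|=O(1)$ and
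$$\sum_u\big|\mathbb E[G\,\mathbf 1_{U=u}\mid z=1-k]\big|=O(\theta).\tag{6}$$
Put $\rho_j=\nu_j\,\xi(V,\cdot)$ for $j=0,1$. Then
$$\mathbb E\,\big|\mathbb E[(\xi-\rho_k)G\mid V]\big|=O(\Delta)\,S,\qquad\Delta=\sqrt{\mathsf h(\eta)}+\sqrt{\theta/\eta}.$$

**Proof.** Write
$$\mathbb E[(\xi-\rho_k)G|V]=\mathbb E[(\xi-\rho_z)G|V]+(\rho_{1-k}-\rho_k)\,\Xi,\qquad\Xi=\mathbb E[\mathbf 1_{z\ne k}G|V].$$

For the first term, condition on $(A,R,z)$ and apply (3) with $\mu=p(X|A,R,z)$ and $\nu=\nu_z$. Its mean absolute value is $O(\sqrt{e_iS}+e_i)=O(\sqrt{\mathsf h(\eta)})S$. The first inequality in (3) also gives $\mathbb E\,\nu_z\xi^2\le2S+2e_i=O(S)$.

For the second term, put $H=H(\nu_0,\nu_1)$, which vanishes unless the step is live. By (3),
$$|\rho_1-\rho_0|\le2H\sqrt{\nu_z\xi^2}+H^2.$$
At a live step, (5) and (6) give $\mathbb E[\,|\Xi|\mid A]=O(\theta)$. Hence $\mathbb EH^2|\Xi|=O(\theta u_i)=O(\theta/\eta)S$. Since $|\Xi|=O(1)$, the Cauchy–Schwarz inequality bounds the mean absolute value of the second term by $O(\sqrt{\theta/\eta})S$. ∎

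### B.4 Proof of Theorem 1

We choose $\eta$ small in terms of $\gamma$ and $\varepsilon$, then $\theta$ small in terms of these, and finally $\delta_0$ to satisfy (4) and Proposition 1.

Suppose $z,z'$ have the same anchors and $\operatorname{dist}(z,z')>\varepsilon$. The anchors occupy distinct rows and distinct columns, so one row and one column cover at most two of them. Rename the blocks of each candidate so that:

- the cells $aa,ab,ba,bb$ are $\theta$-negligible;
- the coordinate $i$ is the anchor of both row $a$ and column $a$.

Primes will denote objects belonging to $z'$. By symmetry, assume $\sigma_i\ge\sigma_i'$.

*Step 1: tests that isolate states.* Row $b$ is informative, and its cells $ba,bb$ are negligible. So the two conditional laws of $x_{bc}$ differ by at least $\gamma/2$ on some event. Affine functions of that event's indicator give $g_0,g_1$ with
$$|g_k|\le2/\gamma,\qquad\mathbb E[g_k(x_{bc})\mid z]=\mathbf 1_{z=k}.$$
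Similarly there are $g'_l(x_{cb})$ that isolate the states of $z'$.

*Step 2: some state of $z'$ meets both states of $z$.* Define signed measures on the cell $cc$ by
$$T_{kl}(m)=\mathbb E[g_k\,g'_l\,\mathbf 1_{x_{cc}=m}].$$
Let $\mu_0$ be the product of the marginals of the four negligible cells. Put $\lambda_k=p(x_{ac},x_{bc}|z=k)$ and $\lambda'_l=p(x_{ca},x_{cb}|z'=l)$.

Negligibility and (2) for $z$ give $P_k\approx\mu_0\otimes\lambda_k\otimes P_k^{\text{row }c}$. They also show that $P_k^{\text{row }c}$ is approximately the marginal of $g_kP$ on row $c$. By (2) for $z'$, that marginal is approximately $\sum_l\lambda'_l\otimes T_{kl}$. Together with the symmetric argument, this gives
$$P_k\approx\sum_l\Gamma_{kl},\qquad P'_l\approx\sum_k\Gamma_{kl},\qquad\Gamma_{kl}=\mu_0\otimes\lambda_k\otimes\lambda'_l\otimes T_{kl}.$$

Put $\zeta=\min(\gamma,\varepsilon)/5$. Suppose that for each $l$ some $k$ has $\|T_{kl}\|_1<\zeta$. If the same $k$ serves both $l$, then $\gamma\le\|P_k\|_1\le2\zeta+O(\theta)$. Otherwise $\operatorname{dist}(z,z')\le4\zeta+O(\theta)$. Both are impossible for small $\theta$.

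So we can fix $l$ with $\|T_{0l}\|_1,\|T_{1l}\|_1\ge\zeta$. Among $\operatorname{sign}T_{0l}$, $\operatorname{sign}T_{1l}$ and their average, some function $\chi(x_{cc})$ has integral at least $\zeta/3$ in absolute value against both measures. Thus
$$G_k=g_k\,g'_l\,\chi\quad\text{satisfies}\quad|\mathbb EG_k|\ge\zeta/3\qquad(k=0,1).\tag{7}$$

*Step 3: two descriptions of the anchor.* Let $A,A'$ be the prefixes before $i$ in row $a$ and column $a$, and put $V=(A,A')$. Let $U=A'\setminus A$, which lies in the cells $ba,ca$. Take $\xi=\xi_i$, defined from $z$, and $S=\sigma_i$.

The function $G_k$ involves neither row $a$ nor column $a$, and it satisfies (6) for $z$. Indeed, given $z=1-k$, rows $b$ and $c$ are approximately independent, the cell $ba$ is approximately independent of $g_k$, and $g_k$ has mean zero. In the same way, $G_k$ satisfies (6) for $z'$, with state $l$ and subvector $A\setminus A'$.

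Apply Lemma 3 to both candidates with this same $\xi$, and subtract. With $J_k=\mathbb E[G_k|V]$, we obtain
$$\mathbb E|(\rho_k-\rho'_l)J_k|=O(\Delta)\sigma_i\qquad(k=0,1).$$
The triangle inequality eliminates $\rho'_l$:
$$\mathbb E\Big[|\rho_1-\rho_0|\min_k|J_k|\Big]=O(\Delta)\,\sigma_i.\tag{8}$$

*Step 4: a lower bound for the left side of (8).* Fix a prefix $A$ at which the step is central. With $\pi=P(z=1|A)$, Bayes' rule gives
$$\rho_1-\rho_0=\frac{\mathbb E[\xi^2|A]}{\pi(1-\pi)}\ge\mathbb E[\xi^2|A].$$
As functions of $u$,
$$\begin{aligned}
J_k(A,u)\,p(u|A)&\approx\sum_jP(z=j|A)\,\mathbb E[G_k\mathbf 1_{U=u}|z=j]\\
&\approx\frac{P(z=k|A)}{P(z=k)}\,\mathbb E[G_k\mathbf 1_{U=u}]\\
&\approx\frac{P(z=k|A)}{P(z=k)}\,(\mathbb EG_k)\,p(u|z'=l).
\end{aligned}$$
The first line uses (5) and the second uses (6). The third uses (2) for $z'$, since $U$, $g'_l$ and $g_k\chi$ lie in three different columns and $g'_l$ isolates state $l$.

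By (7), $\mathbb E[\min_k|J_k|\mid A]\ge\omega\zeta/3-O(\theta)$. Since $\xi$ vanishes at steps that are not central, the left side of (8) is at least $\omega\zeta\sigma_i/4$ for small $\theta$.

Dividing by $\sigma_i>0$ gives $\omega\zeta/4=O(\Delta)$. This is false once $\eta$, and then $\theta/\eta$, are small enough. ∎

**Real-valued coordinates.** Take any finite family of candidates at pairwise distance more than $\varepsilon$. A sufficiently fine quantization of each coordinate keeps these distances above $\varepsilon$, preserves Assumption 1 with $\gamma/2$, and does not increase TC. So the bound $\binom K3$ holds there too.

### B.5 Proof of Theorem 2

The construction combines two known ideas: bit interactions with small spectral norm (Chor & Goldreich, 1988), and minimal codewords as access structures (Massey, 1993).

*Step 1: the code.* Put $n=\lfloor K/18\rfloor$ and $m=\lfloor\beta n/32\rfloor\ge2$. Choose $r_1,\dots,r_n\in\mathbb F_2^m$ such that, for all distinct nonzero $t,v$,
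$$\#\{j:\ t\cdot r_j=1,\ v\cdot r_j=0\}\ge n/8.\tag{9}$$
A random choice fails with probability at most $4^me^{-n/32}<1$, by Hoeffding's inequality. In particular the $r_j$ span $\mathbb F_2^m$.

*Step 2: the distribution.* For each ordered pair of distinct labels $g,g'\in\{a,b,c\}$ and each $j\le n$, create a *switch*. It has a selector bit $s$, data bits $y_0,y_1$, and output $o_{g,g',j}=y_s$. This uses $18n$ coordinates, and any others are held constant. Put
$$w^g=\sum_{g'\ne g}\sum_jo_{g,g',j}\,r_j\in\mathbb F_2^m .$$
Under the uniform measure, $w^a,w^b,w^c$ are independent and uniform. Let $P$ be the uniform measure conditioned on $w^a=w^b=w^c$, and call the common value $w$.

*Step 3: the candidates.* For $v\ne0$, let $z_v=v\cdot w$. These are $2^m-1$ pairwise independent fair bits.

Place the selector of switch $(g,g',j)$ in block $g$. Place its data bits in block $g$ if $v\cdot r_j=1$, and in block $g'$ otherwise. Each block then has $6n$ bits, and block $g$ determines $v\cdot w^g=z_v$.

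*Step 4: the error terms.* Write $\chi^g_t=(-1)^{t\cdot w^g}$. Relative to the uniform measure, the density of $x$ given $z_v=k$ is
$$\big(1+(-1)^k\chi^a_v\big)\sum_{t_a+t_b+t_c=0}\chi^a_{t_a}\chi^b_{t_b}\chi^c_{t_c}
=\prod_g\big(1+(-1)^k\chi_v^g\big)+E_k .$$
Here $E_k$ is a signed sum of fewer than $2\cdot4^m$ products $\chi^a_{t_a}\chi^b_{t_b}\chi^c_{t_c}$. In each product, $t_a+t_b+t_c\in\{0,v\}$ and not all $t_g$ lie in $\{0,v\}$. So at least two labels $g$ have $t_g\notin\{0,v\}$. Call these labels *bad*.

By (9), for each bad $g$ and each $g'\ne g$, the product contains at least $n/8$ factors $(-1)^{y_s}$ whose selector is in block $g$ and whose data are in block $g'$. Every pair of blocks includes a bad label. Hence **each product has at least $n/8$ switches cut between each pair of blocks**.

For any block $\alpha$, some bad label differs from $\alpha$, so the product contains a cut switch whose data lie in $\alpha$. Averaging over those data bits gives zero. Thus $E_k$ has zero marginal on every pair of blocks. This proves pairwise conditional independence, and shows that the conditional density of block $g$ is $1+(-1)^k\chi_v^g\in\{0,2\}$.

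*Step 5: the norm.* It follows that $D_{\alpha,k}$ has the same nonzero singular values as the kernel $E_k/\sqrt8$ under the uniform measures.

The kernel $(-1)^{y_s}$ has two singular values $2^{-1/2}$, so its Schatten norm is $2^{-\beta}$. Across the cut between $\alpha$ and $\bar\alpha$, each product in $E_k$ is a tensor product of at least $n/8$ such kernels with rank-one sign kernels of norm one. Therefore
$$\mathrm{Mis}_q\le4^m\,2^{-\beta n/8}\le2^{-\beta n/16}.$$
For large $K$ this is at most $2^{-\beta K/300}$, and $2^m-1\ge2^{\beta K/600}$. ∎

**The operators of Li et al.** Their $\mathbf d(x_b)$ has kernel
$$p(x_a,x_b|x_c)-\sum_kp(x_a|z=k)\,p(x_b|z=k)\,P(z=k|x_c).$$
Here all three blocks are uniformly distributed and of equal size. So $\mathbf d(x_b)$ is $p(x_b)$ times the kernel $\frac12(E_0+E_1)(\cdot,x_b,\cdot)$ under the uniform measures. After cancellation, this kernel is a sum of at most $4^m$ of the products above. With $x_b$ fixed, each product still has $n/8$ switches cut between $a$ and $c$. Hence
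$$\|\mathbf d(x_b)\|_{\rm op}\le4^m2^{-n/16}p(x_b)\le2^{-\beta n/16}p(x_b).$$
The two eigenvalues $p(x_b|z=k)$ are $0$ and $2p(x_b)$. The two columns of $L_{x_a|z}$ have disjoint supports and equal norms, so $\kappa=1$. Both nonzero singular values of $L_{x_a|x_c}$ equal one.

### B.6 Proof of Corollary 2

For the first claim, choose one candidate for each set of anchors that occurs, and include both of its labellings. This gives $L\le2\binom K3$ joint laws, one of which is within $\varepsilon$ of the truth. From $n$ samples, the minimum distance estimate among $L$ laws has expected $\ell^1$ error at most three times the best error plus $O(\sqrt{\log L/n})$ (Devroye & Lugosi, 2001, Chapter 6).

For the second claim, draw $v$ uniformly. The sampled $x$'s are independent of $v$. Given them and the method's own randomness, $n$ labels allow at most $2^n$ outputs. Each output is at distance below $1/2$ from at most one $z_v$. So the success probability is at most $2^n/(2^m-1)$. ∎

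## C Conclusion & Limitations

When the partition is unknown, a small operator-norm perturbation does not confine a binary latent variable to a short list. A small Hilbert–Schmidt perturbation or a small conditional total correlation does, with a tolerance independent of the dimension. No Schatten norm of larger index suffices.

Theorem 1 is proved only for two latent states. Its constant $\delta_0$ is not explicit, because Proposition 1 uses compactness. The worst-case list size lies between $K-2$ and $\binom K3$, and we have not determined the exponent. We give no efficient algorithm for computing the list, and we report no experiments.
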